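# The Price of Reusing Feasibility Data in Chance Constrained Selection of the Best

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-stage procedures for constrained selection test $k$ solutions for feasibility and then compare the survivors, reusing the observations from the test. The procedure of Hong, Luo, and Nelson (2015) divides the comparison error by $k$, however few solutions survive. We determine how far this divisor can be reduced when the second stage is procedure $\mathcal{KN}$, primary outputs are normal, and solutions are simulated independently. With one chance constraint of level $\gamma<1/2$ and $k^q$ survivors, the smallest valid divisor is $k^{\eta(q)+o(1)}$ as $k\to\infty$ and the feasibility tolerance tends to zero. The function $\eta$ is explicit, and $\eta(0)\approx0.34$ for $\gamma=0.1$. A procedure that is valid for every $k$ attains this exponent. With $m$ individual chance constraints, we prove a lower bound whose exponent tends to one as $m$ grows, and we show that it is sharp when $m\gamma<1$. Finally, we show that procedure $\mathcal{AK}$ for expectation constraints, which divides the error among the survivors only, is not valid: its worst-case probability of correct selection tends to zero as $k\to\infty$.

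*Keywords:* simulation; ranking and selection; chance constraints; error allocation; selection bias; lower bounds

## 1. Introduction

A simulation study often seeks the solution with the best mean performance among those that meet a service standard. A convenient design has two stages. The first discards solutions that appear infeasible, and the second applies a ranking and selection procedure to the survivors. The first stage can take thousands of replications per solution, so it is natural to use them again in the second.

Andradóttir and Kim (2010) proposed such a design, procedure $\mathcal{AK}$, for constraints on expectations. It divides the comparison error among the survivors and has no proof of validity. Hong et al. (2015) studied chance constrained selection of the best (CCSB). They attributed the difficulty with $\mathcal{AK}$ mainly to its random sample sizes, and obtained a valid procedure in which all survivors have the same fixed sample size. Their procedure also differs in a second way. Its *additive rule* gives each comparison the error $\alpha/(k+m-1)$, where $k$ counts all solutions and $m$ counts the constraints. It therefore pays for comparisons that may never be made.

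In this paper we ask how much of that payment is necessary. Their second stage is procedure $\mathcal{KN}$ of Kim and Nelson (2001), whose maximum sample size is proportional to a constant $h^2$. With a large first stage, dividing the error by $k^\eta$ gives $h^2\sim2\eta\log k$. Suppose that $k^q$ solutions survive. The additive rule uses $\eta=1$, and counting only the survivors would give $\eta=q$.

We first consider one chance constraint with violation probability at most $\gamma<1/2$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and define

$$
\rho(p)=\frac{\phi(\Phi^{-1}(p))}{\sqrt{p(1-p)}},\qquad
\eta_\rho(q)=\begin{cases}\big(\rho\sqrt{1-q}+\sqrt{(1-\rho^2)q}\,\big)^2,&q\le1-\rho^2,\\ 1,&q\ge1-\rho^2.\end{cases}\tag{1}
$$

For independently simulated solutions with normal primary outputs, we show that the smallest valid exponent is $\eta_{\rho(\gamma)}(q)$, as $k\to\infty$ and the feasibility tolerance tends to zero. When few solutions survive, it equals $0.342$, $0.224$, and $0.072$ for $\gamma=0.1$, $0.05$, and $0.01$.

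The exponent exceeds $q$ because a solution that passes the test by luck may also have a lucky primary sample mean. It can be below one because a binary variable cannot be perfectly correlated with a normal one. No assumption on the dependence between the two performance measures is needed.

We next consider several secondary measures. A joint chance constraint keeps the full saving, whereas the saving disappears as the number of individual constraints grows. For expectation constraints, every divisor of smaller order than $k$ fails in $\mathcal{AK}$. In particular, $\mathcal{AK}$ itself is invalid, even on instances where its first-stage sample sizes are essentially constant. We know of no earlier counterexample.

Our work is related to the literature on screening and filtering. Boesel et al. (2003) adjust for the survivors alone by discarding the screening data. Bourgon et al. (2010) adjust only for hypotheses that pass a filter, and explain that the filter should be independent of the test statistic under the null. Wang et al. (2022) instead use a conditional validity property of their filter. Neither property holds here. Zrnic and Fithian (2024) correct over all targets that could plausibly have been selected, while we count only the actual survivors. Recent Bernoulli feasibility tests (Kim et al. 2026) concern the first stage and still divide the error among all $k$ solutions.

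We borrow three ideas. The martingale bound on elimination errors goes back to Paulson (1964). Bounding selection bias by the square root of an information quantity is standard (e.g., Russo and Zou 2020). Our treatment of the random number of survivors follows Benjamini and Bogomolov (2014).

We formulate the problem in §2 and bound the bias caused by a feasibility test in §3. Section 4 gives the procedure and the lower bound, and §5 treats multiple constraints. Section 6 contains the counterexample for $\mathcal{AK}$ and numerical values, and §7 concludes.

## 2. Problem Formulation and Solution Overview

Solution $i$ produces independent replications of $(X_i,Y_i)$, where $X_i\sim N(\mu_i,\sigma_i^2)$ with unknown $\mu_i$ and $\sigma_i>0$. The distribution of $Y_i$ and its dependence on $X_i$ are arbitrary. Throughout, different solutions are simulated independently. Let $Z_i=1_{\{Y_i<0\}}$ and $p_i=E(Z_i)$. The problem is

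$$\max_{i=1,\dots,k}\ \mu_i\quad\text{s.t.}\quad p_i\le\gamma,$$

where $0<\gamma<1/2$. Let $F$ be the set of feasible solutions. We use the indifference-zone condition of Hong et al. (2015): for given $\delta>0$ and $0<\delta_\gamma<\gamma$,

$$p_1\le\gamma-\delta_\gamma,\qquad \mu_1\ge\mu_i+\delta\quad\text{for all }i\in F\setminus\{1\}.\tag{2}$$

Correct selection (CS) means selecting solution 1. A procedure is *valid* if $\Pr\{\mathrm{CS}\}\ge1-\alpha$ whenever (2) holds, where $\alpha\in(0,1)$ is fixed. We study procedures of the following form.

*Feasibility Test.* Fix integers $0\le c<n$. A solution survives if at most $c$ of its first $n$ replications violate the constraint. Let $\mathcal F$ be the set of survivors. Stopping a solution at its $(c+1)$st violation does not change $\mathcal F$.

*Selecting the Best.* Let $\bar X_i(r)$ be the mean of the first $r$ primary outputs of solution $i$. Let $S_{ij}^2$ be the sample variance of the first $n$ differences between solutions $i$ and $j$. Start with $\mathcal F$. At stage $r=n,n+1,\dots$, eliminate $j$ if some $i$ in contention satisfies

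$$\bar X_i(r)-\bar X_j(r)>W_{ij}(r):=\max\Big\{0,\ \frac{h^2S_{ij}^2}{2\delta r}-\frac\delta2\Big\}.\tag{3}$$

Stop when one solution remains.

Procedure CCSB has this form, with $h^2=(n-1)[(2\alpha/k)^{-2/(n-1)}-1]$. We allow $h$ to be chosen after the first stage.

Let $\Pi(p)=\Pr\{\mathrm{Bin}(n,p)\le c\}$. The test *has errors at most $\beta$* if $\Pi(\gamma)\le\beta$ and $\Pi(\gamma-\delta_\gamma)\ge1-\beta$. Our asymptotic statements concern sequences of tests with $\gamma$ fixed and

$$k\to\infty,\qquad n/\log k\to\infty,\qquad c/n\to\gamma.\tag{4}$$

Every sequence of tests with errors at most $\alpha/k$ and $\delta_\gamma\to0$ satisfies (4). Indeed, with $\mathrm{kl}$ the Bernoulli relative entropy, data processing gives $n\,\mathrm{kl}(\gamma-\delta_\gamma,\gamma)\ge\mathrm{kl}(1-\alpha/k,\alpha/k)\sim\log k$. Thus $n/\log k\to\infty$, and the law of large numbers forces $c/n\to\gamma$. Under (4), Procedure CCSB has $h^2\sim2\log k$.

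## 3. Feasibility Tests and Selection Bias

Fix a solution and drop its index. Let $\xi=(X-\mu)/\sigma$, and let $z=\sqrt n(\bar X(n)-\mu)/\sigma$ be its standardized first-stage error. Let $G$ be the event that it survives. The following lemma limits how much a large $z$ can help it to survive.

**Lemma 1.** *Suppose that $p\le\gamma$ and $\Pr(G)\le e^{-u^2/2}$ for some $u\ge0$. Then, for all $a\ge0$,*

$$E\big[1_Ge^{az-a^2/2}\big]\le\exp\{-(u-\rho(\gamma)a)_+^2/2\}.$$

*Proof.* If $p=0$, then $u=0$ and the claim is trivial. Otherwise let $\theta=\Phi^{-1}(p)$. The factor $e^{az-a^2/2}$ is a product likelihood ratio. Hence the left side equals $\Pi(p_a)$, where $p_a=E[Ze^{a\xi/\sqrt n-a^2/(2n)}]$.

The weight in $p_a$ increases with $\xi$. Among binary $Z$ with mean $p$, the choice $Z=1_{\{\xi<\theta\}}$ therefore minimizes $p_a$, and $p_a\ge\Phi(\theta-a/\sqrt n)$. Since $\Pi$ is decreasing, the left side is at most $\exp\{-R(\theta-a/\sqrt n)^2/2\}$, where

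$$R(t)=\sqrt{-2\log\Pi(\Phi(t))}>0.$$

As $R(\theta)\ge u$, it suffices to show that $R'(t)\le\sqrt n\,\rho(\gamma)$ for $t\le\Phi^{-1}(\gamma)$.

Let $s=\Phi(t)$ and $B\sim\mathrm{Bin}(n,s)$. Then

$$-\frac{d}{ds}\log\Pi(s)=\frac{E[ns-B\mid B\le c]}{s(1-s)}.$$

Because $s<1/2$, tilting a Bernoulli($s$) variable downward reduces its variance. Thus $\log Ee^{\lambda(ns-B)}\le\lambda^2ns(1-s)/2$ for $\lambda\ge0$. By Jensen's inequality,

$$\lambda E[ns-B\mid B\le c]\le\log\frac{Ee^{\lambda(ns-B)}}{\Pi(s)}\le\frac{\lambda^2ns(1-s)+R(t)^2}{2}.$$

Optimizing over $\lambda$ bounds the conditional mean by $R(t)\sqrt{ns(1-s)}$. The chain rule then gives $R'(t)\le\sqrt n\,\rho(s)$.

It remains to check that $\rho$ increases on $(0,1/2]$. The function $e(t)=E[\xi-t\mid\xi>t]=\phi(t)/(1-\Phi(t))-t$ is decreasing, by log-concavity of $\phi$. Differentiation gives $\frac{d}{dt}\log\rho(\Phi(t))^2=e(t)-e(-t)$, which is nonnegative for $t\le0$. ∎

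## 4. Procedure CCSB-S

We now let $h$ depend on the number of survivors. We present the procedure in §4.1, prove its validity in §4.2, and state the matching lower bound in §4.3.

### 4.1. The Procedure

For $u,v\ge0$, define

$$\psi_\rho(u,v)=\max_{0\le t\le\rho}\big\{tu+\sqrt{1-t^2}\,v\big\}.$$

This equals $\sqrt{u^2+v^2}$ if $u\le\rho\sqrt{u^2+v^2}$, and $\rho u+\sqrt{1-\rho^2}\,v$ otherwise. In particular, $\eta_\rho(q)=\psi_\rho(\sqrt{1-q},\sqrt q)^2$.

**Procedure 1 (Procedure CCSB-S)**

*Initialization.* Choose a test $(n,c)$ with errors at most $\alpha/(2k)$, with $n$ large enough that
$$\kappa:=1-2\sqrt{\log(4k/\alpha)/(n-1)}>0.$$

*Feasibility Test.* Compute $\mathcal F$ and $f=|\mathcal F|$. If $f\le1$, return the survivor or report that there is none.

*Selecting the Best.* Set
$$K=\log\frac{2k}{f-1},\qquad L=\log\frac{2(f-1)}{\alpha},\qquad x=\psi_{\rho(\gamma)}\big(\sqrt{2K},\sqrt{2L}\big).$$
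Apply rule (3) with $h=h(f)=x/\sqrt\kappa$.

### 4.2. Error Allocation and Statistical Validity

We first bound the probability that an inferior solution both survives and eliminates solution 1. Let $\sigma_{1i}^2=\sigma_1^2+\sigma_i^2$. Let $\mathcal E_i(h)$ be the event, defined on the infinite output streams, that $\bar X_i(r)-\bar X_1(r)>W_{1i}(r)$ for some $r\ge n$.

**Lemma 2.** *Let $\mu_1-\mu_i\ge\delta$, and let $G$ be determined by the first $n$ replications of solution $i$. Fix constants $h$, $C$, $u\ge0$, $v>0$, $\rho\in(0,1)$, and $x\ge\psi_\rho(u,v)$. Suppose that*

$$E\big[1_Ge^{az_i-a^2/2}\big]\le C\exp\{-(u-\rho a)_+^2/2\}\quad\text{for }0\le a\le x.\tag{5}$$

*Then*
$$\Pr\{G,\ \mathcal E_i(h),\ h^2S_{1i}^2\ge x^2\sigma_{1i}^2\}\le Ce^{-(u^2+v^2)/2}.$$

*Proof.* Let $D_r=r(\bar X_i(r)-\bar X_1(r)-\mu_i+\mu_1)$, and consider the martingale

$$M_r=\exp\{(\delta D_r-r\delta^2/2)/\sigma_{1i}^2\}.$$

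On the event in question, $D_r\ge h^2S_{1i}^2/(2\delta)+r\delta/2$ for some $r\ge n$, and then $M_r\ge e^{x^2/2}$. Write $M_n=e^{y\zeta-y^2/2}$, where $y=\delta\sqrt n/\sigma_{1i}$ and $\zeta=(\sigma_iz_i-\sigma_1z_1)/\sigma_{1i}$. Apply the maximal inequality for nonnegative martingales, conditionally on the first stage. The probability is at most

$$P:=E\big[1_G\min\{1,e^{y\zeta-(y^2+x^2)/2}\}\big].$$

Fix $A\in(0,x]$. For $0\le a\le A$, integrating out $z_1$ and applying (5) at $a\sigma_i/\sigma_{1i}\le A$ gives

$$E\big[1_Ge^{a\zeta-a^2/2}\big]\le C\exp\{-(u-\rho A)_+^2/2\}.\tag{6}$$

If $y<A$, we use (6) with $a=y$, together with $x^2/2\ge Ax-A^2/2$. If $y\ge A$, we use $\min\{1,w\}\le w^{A/y}$ and $y^2+x^2\ge2xy$ to get $P\le E[1_Ge^{A\zeta-Ax}]$, and then use (6) with $a=A$. In both cases $P\le Ce^{-J}$, where

$$J=Ax-A^2/2+(u-\rho A)_+^2/2.$$

It remains to choose $A$. If $u\le\rho\sqrt{u^2+v^2}$, take $A=\sqrt{u^2+v^2}\le x$, so that $J\ge A^2/2$. Otherwise take $A=v/\sqrt{1-\rho^2}$. Then $u>\rho A$ and $x\ge\rho u+(1-\rho^2)A\ge A$. Hence

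$$J=u^2/2+A(x-\rho u)-(1-\rho^2)A^2/2\ge(u^2+v^2)/2.\qquad∎$$

We also need the bounds of Laurent and Massart (2000, Lemma 1): for $t>0$,

$$\Pr\{\chi_d^2\le d-2\sqrt{dt}\}\le e^{-t},\qquad\Pr\{\chi^2_d\ge d+2\sqrt{dt}+2t\}\le e^{-t}.\tag{7}$$

**Theorem 1.** *In the model of §2, Procedure CCSB-S is valid for every $k\ge2$. Under (4), if $f=k^{q+o(1)}$ with $q\in[0,1]$ and $f\ge2$, then $h(f)^2/(2\log k)\to\eta_{\rho(\gamma)}(q)$.*

*Proof.* An incorrect selection requires one of three events.

1. Solution 1 fails the test, or an infeasible solution passes it. This has probability at most $(1+k-|F|)\alpha/(2k)$.
2. For some $i\in F\setminus\{1\}$, $S_{1i}^2<\kappa\sigma_{1i}^2$. By (7), this has probability at most $(|F|-1)\alpha/(4k)$.
3. For some $i\in F\setminus\{1\}$, both 1 and $i$ survive, $S_{1i}^2\ge\kappa\sigma_{1i}^2$, and $\mathcal E_i(h(f))$ occurs.

For the third event, let $\pi_i=\Pr\{i\in\mathcal F\}$ and $N_i=|\mathcal F\setminus\{1,i\}|$. Then $f=N_i+2$ on the event, and $N_i$ is independent of the outputs of solutions 1 and $i$. Condition on $N_i$, which fixes $K$, $L$, and $h$. Apply Lemmas 1 and 2 with

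$$C=1,\qquad u^2=2\min\{\log(1/\pi_i),K\},\qquad v^2=2L.$$

The conditional probability for solution $i$ is at most

$$e^{-L}\max\{\pi_i,e^{-K}\}\le\frac{\alpha}{2}\cdot\frac{\pi_i}{N_i+1}+\frac{\alpha}{4k}.\tag{8}$$

By independence, with $0/0=0$,

$$\sum_{i\ne1}E\frac{\pi_i}{N_i+1}=E\sum_{i\ne1}\frac{1_{\{i\in\mathcal F\}}}{|\mathcal F\setminus\{1\}|}\le1.$$

The third event thus has probability at most $\alpha/2+(|F|-1)\alpha/(4k)$. The three bounds sum to $\alpha$.

The limit follows from $\kappa\to1$, $K/\log k\to1-q$, and $L/\log k\to q$. ∎

### 4.3. A Matching Lower Bound

**Theorem 2.** *Fix $q\in(0,1)$, $0<\eta<\eta_{\rho(\gamma)}(q)$, and any sequence of tests satisfying (4). There are instances satisfying (2) on which $|\mathcal F|/k^q\to1$ in probability and, with probability tending to one, rule (3) eliminates solution 1 at stage $n$ for every $h$ with $h^2\le2\eta\log k$.*

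This is the case $m=1$ of Theorem 3(a), which we prove in §5.2.2.

**Remark 1.** The elimination holds for all these $h$ at once. A valid procedure must therefore choose $h^2>2\eta\log k$ with probability at least $1-\alpha-o(1)$ on these instances, even if $h$ may depend on all first-stage data. Letting $q\to0$ slowly gives the same conclusion with $k^{o(1)}$ survivors, for every $\eta<\rho(\gamma)^2$.

**Remark 2.** We have $\eta_{\rho(\gamma)}(q)>q$ for $q<1$. Replacing $\alpha/k$ by $\alpha/|\mathcal F|$ in the second stage of Procedure CCSB therefore drives its worst-case $\Pr\{\mathrm{CS}\}$ to zero under (4). For $q\ge1-\rho(\gamma)^2$, the original choice of $h^2$ is optimal to first order.

## 5. Multiple Secondary Performance Measures

Now let each replication produce $m$ violation indicators $Z^{(1)},\dots,Z^{(m)}$ with arbitrary dependence. The two formulations of Hong et al. (2015) behave differently.

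### 5.1. Joint Chance Constraint

A joint constraint bounds the mean of the single indicator $\max_sZ^{(s)}$ by $\gamma$. Theorem 1 applies to this indicator, and Theorem 2 applies by taking all $Z^{(s)}$ equal. The exponent is $\eta_{\rho(\gamma)}(q)$ for every $m$.

### 5.2. Multiple Individual Chance Constraints

Suppose instead that feasibility means $E(Z^{(s)})\le\gamma$ for each $s$. In (2), solution 1 must meet every constraint with margin $\delta_\gamma$. A solution survives if each of its violation counts $B^{(1)},\dots,B^{(m)}$ in $n$ replications is at most $c$. Define

$$\rho_m=\sup\ \mathrm{Corr}\Big(\xi,\,-\sum_{s=1}^m\lambda_sZ^{(s)}\Big).$$

The supremum is over weights $\lambda_s\ge0$ and joint laws for which $\xi\sim N(0,1)$, each $Z^{(s)}$ is Bernoulli($\gamma$), and the sum is not constant. This quantity has the following properties.

- **One constraint.** We have $\rho_1=\rho(\gamma)$, because $Z=1_{\{\xi<\Phi^{-1}(\gamma)\}}$ minimizes $E(\xi Z)$.
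- **A few constraints.** If $m\gamma\le1/2$, then $\rho_m\ge\rho(m\gamma)$. To see this, split $\{\xi<\Phi^{-1}(m\gamma)\}$ into $m$ disjoint violation events. Five constraints at $\gamma=0.1$ give $\rho_5^2\ge2/\pi$.
- **Fixed $m$.** We have $\rho_m<1$. The sum takes at most $2^m$ values, and with probability at least $1/2$, $\xi$ is farther than $2^{-m-1}$ from any given $2^m$ points.
- **Many constraints.** We have $\rho_m\to1$ as $m\to\infty$. Let $\xi_M$ be $\xi$ clipped to $[-M,M]$. Given $\xi$, let the $Z^{(s)}$ be independent with mean $\gamma(1-\xi_M/M)$. Their average tends to this mean in $L^2$, and $\mathrm{Corr}(\xi,\xi_M)\to1$ as $M\to\infty$.

**Theorem 3.** *Fix $m$ and a sequence of tests satisfying (4).*

*(a) Theorem 2 holds with $\rho_m$ in place of $\rho(\gamma)$.*

*(b) Suppose that $m\gamma<1$, and fix $\varepsilon\in(0,1)$. In Procedure CCSB-S, replace $k$ by $k+m-1$ and $\rho(\gamma)$ by $\rho_m$, and then add $\varepsilon\log k$ to $L$. If the tests have errors at most $\alpha/(2(k+m-1))$, the resulting procedure is valid for all $k\ge k_0$, where $k_0$ does not depend on the instance.*

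With $k^{q+o(1)}$ survivors, the procedure in (b) has

$$h^2/(2\log k)\to\psi_{\rho_m}(\sqrt{1-q},\sqrt{q+\varepsilon})^2,$$

which tends to $\eta_{\rho_m}(q)$ as $\varepsilon\to0$. Part (a) is therefore sharp when $m\gamma<1$. Also, $\eta_{\rho_m}(q)\ge\rho_m^2\to1$. The largest possible first-order saving over the additive rule thus vanishes as $m$ grows, uniformly in $q$.

#### 5.2.1. Moderate Deviations.

Let $b=\sqrt{2\log k}$. For one solution, with violation probabilities $p^{(1)},\dots,p^{(m)}$, put

$$U_0=\frac zb,\qquad U_s=\frac{np^{(s)}-B^{(s)}}{b\sqrt n},\qquad w_s=\frac{np^{(s)}-c}{b\sqrt n}\quad(s=1,\dots,m).$$

Its survival event is $G=\{U_s\ge w_s,\ s=1,\dots,m\}$.

**Lemma 3.** *Assume (4), and suppose that the law of $(\xi,Z^{(1)},\dots,Z^{(m)})$ converges weakly as $k\to\infty$. In $L^2$ of the limit law, let $e_0=\xi$ and $e_s=E(Z^{(s)})-Z^{(s)}$. Then, for fixed $\lambda\in\mathbb R^{m+1}$,*

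$$\log E\exp\Big\{b^2\sum_{s=0}^m\lambda_sU_s\Big\}=b^2\Big(\tfrac12\Big\|\sum_{s=0}^m\lambda_se_s\Big\|^2+o(1)\Big).\tag{9}$$

*If $g\in L^2$ and $O$ is an open set containing $(\langle g,e_s\rangle)_{s=0}^m$, then*

$$\Pr\{(U_0,\dots,U_m)\in O\}\ge k^{-\|g\|^2-o(1)}.\tag{10}$$

*Proof.* The left side of (9) is $n\log Ee^{bV/\sqrt n}$, where $V$ is centered and equals $\lambda_0\xi$ plus a uniformly bounded term. Its variance converges to $\|\sum_s\lambda_se_s\|^2$, and its exponential moments are uniformly bounded. Since $b/\sqrt n\to0$, Taylor expansion gives (9).

The limit $\Lambda(\lambda)=\frac12\|\sum_s\lambda_se_s\|^2$ is finite and differentiable everywhere. In this situation the Gärtner–Ellis theorem (Dembo and Zeitouni 1998, Theorem 2.3.6) gives $\liminf b^{-2}\log\Pr\{U\in O\}\ge-\inf_O\Lambda^*$ for open $O$, where $\Lambda^*$ is the convex conjugate. At the stated point, $\Lambda^*\le\|g\|^2/2$. ∎

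#### 5.2.2. Proof of Theorem 3(a).

*Step 1: a direction that helps both survival and the sample mean.* Choose a law and weights from the definition of $\rho_m$ such that $T=\sum_{s\ge1}\lambda_se_s$ has norm one and $\varrho=\langle\xi,T\rangle\in(0,1)$ satisfies $\eta_\varrho(q)>\eta$. If $\varrho\ge\sqrt{1-q}$, let $g=\xi$. Otherwise let

$$g=\sqrt{1-q}\,T+\sqrt q\,\frac{\xi-\varrho T}{\sqrt{1-\varrho^2}}.$$

In both cases $\|g\|=1$, $\langle g,T\rangle\ge\sqrt{1-q}$, and $\langle g,\xi\rangle=\sqrt{\eta_\varrho(q)}$. Move $g$ slightly toward $tT$, for some $t\in(\sqrt{1-q},1)$. Then

$$\|g\|<1,\qquad\langle g,T\rangle>\sqrt{1-q},\qquad\langle g,\xi\rangle>\sqrt\eta.$$

Fix constants $w_s<\langle g,e_s\rangle$ with $d:=\sum_{s\ge1}\lambda_sw_s>\sqrt{1-q}$. Also fix $y$ and $y'$ with $\sqrt\eta<y<y'<\langle g,\xi\rangle$.

*Step 2: the instance.* Let $\sigma=\delta\sqrt n/(yb)$. There are three kinds of solutions.

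- Solution 1 has $X_1\sim N(\delta,\sigma^2/b^2)$ and never violates a constraint.
- Another $\lfloor k^q\rfloor$ solutions have $X\sim N(0,\sigma^2)$ and never violate a constraint.
- The remaining $(1-o(1))k$ solutions, which we call *borderline*, have $X=\sigma\xi$ and $p^{(s)}=c/n+w_sb/\sqrt n$.

Since $p^{(s)}\to\gamma$, we can obtain the borderline law from the law in Step 1 by changing each $Z^{(s)}$ with probability $o(1)$. Lemma 3 then applies to it. Condition (2) holds because every competitor has mean zero.

*Step 3: the survivors.* A borderline survivor has $\sum_{s\ge1}\lambda_sU_s\ge d$. By (9) and Markov's inequality, this has probability at most $k^{-d^2+o(1)}$. The expected number of borderline survivors is thus $o(k^q)$, and $|\mathcal F|/k^q\to1$ in probability.

By (10), a borderline solution has $U_0>y'$ and $U_s>w_s$ for all $s\ge1$ with probability at least $k^{-\|g\|^2-o(1)}$. The solutions are independent and $\|g\|<1$. With probability tending to one, some solution $i$ has this property. It survives, and $\bar X_i(n)>\delta y'/y$.

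*Step 4: the elimination.* Apply (7) with $t=2\log k$ and use (4). With probability tending to one, $\max_jS_{1j}^2\le(1+o(1))\sigma^2$. Then, for every $h^2\le\eta b^2$,

$$h^2S_{1i}^2/\delta^2\le(1+o(1))\,n\eta/y^2<n,$$

so $W_{1i}(n)=0$. Since $\bar X_1(n)\to\delta<\delta y'/y$ in probability, solution $i$ eliminates solution 1 with probability tending to one. ∎

**Remark 3.** A borderline solution survives with probability much larger than $1/k$ and much smaller than one. If the test has errors at most $\alpha/k$, such a solution is feasible but lies within the tolerance $\delta_\gamma$ of a constraint. The usual slippage configurations place no solutions strictly inside this band.

#### 5.2.3. Proof of Theorem 3(b).

We claim the following substitute for Lemma 1. For all large $k$, every feasible solution, and all $a,u\in[0,2b]$ with $\Pr(G)\le e^{-u^2/2}$,

$$E\big[1_Ge^{az-a^2/2}\big]\le k^\varepsilon\exp\{-(u-\rho_ma)_+^2/2\}.\tag{11}$$

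Suppose that (11) fails for infinitely many $k$. Pass to a subsequence on which the laws converge weakly, $a/b\to\bar a$, $u/b\to\bar u$, and $w_s\to\bar w_s\in[-\infty,\infty]$.

If some $\bar w_s=\infty$, use $1_G\le e^{b^2(U_s-w_s)}$ and (9). The left side of (11) is then at most $e^{-b^2(w_s-O(1))}$, while the right side is at least $e^{-2b^2}$. This is a contradiction.

Otherwise let $I=\{s:\bar w_s\text{ is finite}\}$. By (4), $p^{(s)}\to\gamma$ for $s\in I$. Define

$$\mathcal C=\{g\in L^2:\langle g,e_s\rangle\ge\bar w_s\text{ for all }s\in I\}.$$

Let $g_0$ be the indicator that no constraint is violated. Then $\langle g_0,e_s\rangle\ge\gamma(1-m\gamma)>0$ for $s\in I$, so $\mathcal C$ is nonempty. Let $g^*$ be its point of least norm, and let $d=\|g^*\|$.

For each $t>0$, the point $g^*+tg_0$ satisfies all the inequalities strictly. For a small bounded neighborhood $O$ of its image in Lemma 3, we therefore have $\{U\in O\}\subseteq G$ for large $k$. Applying (10) and letting $t\to0$ shows that $\bar u\le d$.

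If $d=0$, the right side of (11) is $k^{\varepsilon-o(1)}$ and the left side is at most one, again a contradiction. So let $d>0$. The Kuhn–Tucker conditions give

$$T:=g^*/d=\sum_{s\in I}\lambda_se_s,\qquad\lambda_s\ge0,\qquad\sum_{s\in I}\lambda_s\bar w_s=d.$$

Hence $\langle\xi,T\rangle\le\rho_m$, and $\sum_{s\in I}\lambda_sU_s\ge d-o(1)$ on $G$. Put $t=(d-\rho_m\bar a)_+$, and bound $1_G$ by $\exp\{tb^2(\sum_{s\in I}\lambda_sU_s-d+o(1))\}$. By convexity, the convergence in (9) is locally uniform in $\lambda$. The logarithm of the left side of (11) is thus at most

$$b^2\big(\tfrac12\|\bar a\xi+tT\|^2-\tfrac12\bar a^2-td+o(1)\big)\le-b^2\big(\tfrac12t^2-o(1)\big).$$

Since $t\ge(\bar u-\rho_m\bar a)_+$, inequality (11) holds for large $k$ in the subsequence. This contradiction proves the claim.

Now repeat the proof of Theorem 1 with $k'=k+m-1$. The first event has probability at most $(m+k-|F|)\alpha/(2k')$, because an infeasible survivor must pass the test of a constraint that it violates. For large $k$ we have $x\le2b$ and $\sqrt{2K}\le2b$, so (11) lets us apply Lemma 2 with $C=k^\varepsilon$. The added term in $L$ cancels $C$, and (8) holds with $k'$ in place of $k$. The three bounds again sum to $\alpha$. ∎

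## 6. Examples

### 6.1. Expectation Constraints and Procedure $\mathcal{AK}$

Let $(X_i,Y_i)$ be bivariate normal, with constraint $E(Y_i)\ge0$ and tolerance $\epsilon>0$. The indifference-zone condition requires that $E(Y_1)\ge\epsilon$ and that $\mu_1\ge\mu_i+\delta$ for every $i\ne1$ with $E(Y_i)>-\epsilon$.

We consider $\mathcal{AK}$ with its usual triangular regions. Fix $n_0\ge2$ and error allowances $\alpha_1,\alpha_2\in(0,1/2)$. Put $\nu=n_0-1$ and $H(\beta)=\nu[(2\beta)^{-2/\nu}-1]$. All sample variances use the first $n_0$ replications.

*Feasibility Test.* Let $h_1^2=H(1-(1-\alpha_1)^{1/k})$. Sample solution $i$ until the first $r\ge n_0$ at which
$$\Big|\sum_{j\le r}Y_{ij}\Big|\ge\max\{0,\ h_1^2S_{Y_i}^2/(2\epsilon)-\epsilon r/2\}.$$
The solution survives if the sum is positive.

*Selecting the Best.* Apply (3) from stage $n_0$, computing each sample mean from all available observations. Use $h^2=H(\beta(f,k))$, where $f=|\mathcal F|$.

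Procedure $\mathcal{AK}$ takes $\beta(f,k)=\alpha_2/(f-1)$. We allow any function with values in $(0,1/2)$.

**Theorem 4.** *Fix $n_0$, $\alpha_1$, $\delta$, and $\epsilon$. In each of the following cases there are independent, nondegenerate bivariate normal instances that satisfy the indifference-zone condition and have $\Pr\{\mathrm{CS}\}\to0$ as $k\to\infty$.*

*(a) The function $\beta(f,k)$ does not depend on $k$, as in $\mathcal{AK}$. The instances can have any fixed common primary variance and any fixed correlation $\varrho\in(0,1)$ between $X_i$ and $Y_i$.*

*(b) More generally, $k\beta(f,k)\to\infty$ for every fixed $f$. Here the variances and correlations may depend on $k$.*

*Proof.* In both parts, $\mu_1=\delta$, $E(Y_1)=\epsilon$, and $\mu_i=0$ for $i\ge2$. If solution 1 fails the test, the selection is already incorrect.

(a) Fix $\lambda>0$ and define $u$ by $\Phi(-u)=\lambda/(k-1)$. Give every $Y_i$ variance $\tau^2$, and let $E(Y_i)=-u\tau/\sqrt{n_0}$ for $i\ge2$. Choose $\tau=\tau_k$ so small that all tests end at $n_0$ with probability tending to one.

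Let $N$ count the solutions $i\ge2$ with $\bar Y_i(n_0)>0$. It converges in law to Poisson($\lambda$). Condition on $N=j\ge1$, and let $i$ be the first such solution. If solution 1 survives, then $h^2=H(\beta(j+1,k))$, which does not depend on $k$. Sample variances are independent of sample means, so the conditional law of $(\bar X_1(n_0),S_{1i}^2)$ does not depend on $k$ either.

The standardized primary mean of $i$ is at least $\varrho u+\sqrt{1-\varrho^2}\,\zeta$, with $\zeta$ standard normal. Since $u\to\infty$, solution $i$ eliminates solution 1 at stage $n_0$ with conditional probability tending to one. Thus $\limsup\Pr\{\mathrm{CS}\}\le e^{-\lambda}$. Let $\lambda\to\infty$ slowly.

(b) Fix $\theta\in(0,1)$ and let $\tau^2=n_0\theta^2\epsilon^2$. Begin with the degenerate instance in which $X_1=\delta$, $Y_1\sim N(\epsilon,1)$, and

$$Y_i\sim N(-\theta\epsilon,\tau^2),\qquad X_i=2\delta\,(1+Y_i/(\theta\epsilon))\qquad(i\ge2).$$

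If $i\ge2$ survives at stage $r$, then

$$\sum_{j\le r}(Y_{ij}+\theta\epsilon)\ge\theta\big(h_1^2S_{Y_i}^2/(2\epsilon)+\epsilon r/2\big).$$

The partial sums from $n_0$ onward are independent of $S_{Y_i}^2$. The exponential martingale with parameter $\theta\epsilon/\tau^2$ therefore bounds the survival probability by

$$E\exp\{-\theta^2h_1^2S_{Y_i}^2/(2\tau^2)\}=(1+\theta^2h_1^2/\nu)^{-\nu/2}=O(1/k).$$

Thus $f$ is bounded in probability, and the hypothesis gives $h/h_1\to0$ in probability.

Call $i\ge2$ *lucky* if $\bar Y_i(n_0)>0$ and $h_1^2S_{Y_i}^2<n_0\epsilon^2$. This has probability

$$\Phi(-1)\Pr\{\chi^2_\nu<\nu/(\theta^2h_1^2)\}\sim C_0\theta^{-\nu}/k,$$

where $C_0>0$ does not depend on $\theta$. A lucky solution survives at $n_0$ and has $\bar X_i(n_0)>2\delta$. It also has $h^2S_{1i}^2/\delta^2<4n_0h^2/(\theta^2h_1^2)$, which is below $n_0$ once $h/h_1<\theta/2$. It then eliminates solution 1 at stage $n_0$. Hence $\limsup\Pr\{\mathrm{CS}\}\le\exp(-C_0\theta^{-\nu})$.

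These inequalities are strict. For each $k$, adding sufficiently small independent normal noise to every primary output lowers the probability of this elimination by at most $1/k$, and makes the instance nondegenerate. Let $\theta\to0$ slowly. ∎

The failure occurs at practical problem sizes. Take $k=1{,}001$, $n_0=20$, and $\alpha_1=\alpha_2=0.025$. Use the construction in (a) with $\lambda=1$, so that $u\approx3.090$. Consider the limit $\varrho\to1$, $\sigma_1\to0$, $\tau\to0$, with $\sigma_i=\delta\sqrt{20}/u$ for $i\ge2$.

Every inferior survivor then has $\bar X_i(20)>\delta$. It eliminates solution 1 at once if $h^2S_{1i}^2<u^2\sigma_i^2$. Given $N$, these events are independent, each with probability $\Pr\{\chi^2_{19}<19u^2/h^2\}$.

| $N$ | $\Pr\{N\}$ | $19u^2/h^2$ | Probability per survivor |
|---|---|---|---|
| 1 | $>0.368$ | 25.76 | $>0.86$ |
| 2 | $>0.184$ | 20.13 | $>0.61$ |
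| 3 | $>0.061$ | 17.72 | $>0.45$ |

The error probability exceeds

$$0.368(0.86)+0.184(1-0.39^2)+0.061(1-0.55^3)>0.52.$$

By continuity, nearby nondegenerate instances have $\Pr\{\mathrm{CS}\}<0.5$, against a nominal value of $0.95$.

### 6.2. Size of the Savings

The table compares $x^2$ for Procedure CCSB-S with $2\log(k/(2\alpha))$, the large-$n$ value of $h^2$ for Procedure CCSB. We take $m=1$ and $\alpha=0.05$.

| $k$ | CCSB | $\gamma=0.01,\ f=2$ | $\gamma=0.01,\ f=11$ | $\gamma=0.1,\ f=2$ | $\gamma=0.1,\ f=11$ |
|---|---|---|---|---|---|
| $10^2$ | 13.8 | 12.2 | 15.9 | 16.9 | 18.0 |
| $10^4$ | 23.0 | 14.5 | 19.2 | 23.1 | 25.9 |
| $10^6$ | 32.2 | 16.5 | 21.7 | 28.7 | 32.5 |

To obtain $h^2$ for CCSB-S, multiply by $1/\kappa$. When $\delta_\gamma=\gamma/5$, this factor is about $1.02$ for $\gamma=0.01$ and $1.06$ for $\gamma=0.1$. CCSB-S also halves the feasibility errors, which lengthens the first stage somewhat. The reduction in $h^2$ is substantial for strict constraints and large $k$. For $\gamma=0.1$ and moderate $k$, the original procedure remains preferable.

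## 7. Conclusions

We have determined, to first order as $k\to\infty$ and the feasibility tolerance vanishes, the smallest $\mathcal{KN}$ constant that allows the data of a binomial feasibility test to be reused under independent sampling. For a single or joint chance constraint, the correct error divisor lies between the number of survivors and $k$. It is governed by the largest correlation between a normal output and a violation indicator. The same description holds for $m$ individual constraints when $m\gamma<1$, and the possible saving vanishes as $m$ grows. With expectation constraints, counting only the survivors makes $\mathcal{AK}$ invalid.

The lower bounds concern second stages of the form (3). They do not apply to procedures that restart with fresh observations. Because independent sampling is a special case, they do apply to procedures that must be valid under common random numbers. Whether the same savings are attainable under common random numbers remains open, as do the exact exponents for a fixed tolerance and for $m\gamma\ge1$.
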